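# On the Computational Threshold of AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency justifies pairwise surrogate losses for AUC when they are minimized over all measurable functions, but it says nothing about the cost of doing so. We ask when an efficient algorithm can match the AUC of the best linear score function, with dependent features and arbitrary labels.

For features drawn from an Ising model with maximum degree $\Delta$ and interactions at most $\beta$, we prove that the answer changes exactly at the tree uniqueness threshold $(\Delta-1)\tanh\beta=1$. Below it, a linear program comes within $\epsilon$ of the best linear AUC in time $d^{O(\log(1/\epsilon))}$. Above it, no polynomial-time algorithm noticeably beats random ranking, even when a linear score function is almost perfect, and precision $1/d$ costs $\exp(d^{\Omega(1)})$. The lower bounds are unconditional for algorithms that query expectations over pairs of examples. They hold for all algorithms if learning parity with noise is subexponentially hard. Finally, we show that agnostic learning of halfspaces has the same threshold at fixed precision, whereas at precision $1/d$ only AUC has an easy phase.

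## 1. Introduction

The area under the ROC curve (AUC) is the probability that a score function places a random positive instance above a random negative one. It is a standard criterion in ranking and in imbalanced classification. Maximizing it directly is hard in the worst case, so algorithms minimize a convex surrogate instead. Gao and Zhou (2012) gave conditions under which a pairwise surrogate is consistent with AUC. They also showed that, with the exponential loss, optimizing AUC and optimizing accuracy are asymptotically equivalent.

These results concern minimization over all measurable functions. They leave out the computational cost that was the reason for using a surrogate, and over a restricted class a consistent surrogate can rank badly (Rudin and Wang, 2018).

Two questions remain. When can an efficient method, with any surrogate at all, reach the AUC of the best linear score function if nothing is assumed about the labels? Is this task computationally equivalent to its counterpart for accuracy? We answer both for Ising models, the basic model of dependent binary features.

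### 1.1. Our Contribution

We first give an algorithm that works in the whole uniqueness region. It minimizes a hinge loss on the positive instances, subject to hinge constraints on the negative ones, over polynomials of degree $O(\log(1/\epsilon))$. It is enough that the negative class follows the Ising model, and the positive class may then be arbitrary. The analysis starts from the factorization of the pairwise exponential risk behind the equivalence of Gao and Zhou, which we use at an imaginary argument.

We then prove lower bounds at every point beyond the threshold. They hold with zero external field, for a feature distribution known to the learner, and for output functions of any form.

Finally, we compare AUC with accuracy. The table summarizes the results. Lower bounds are stated for query algorithms, and the last row was known.

| Criterion and precision | $(\Delta-1)\tanh\beta<1$ | $(\Delta-1)\tanh\beta>1$ |
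|---|---|---|
| AUC, fixed $\epsilon<1/2$ | at most $d^{O(\log(1/\epsilon))}$ | at least $d^{(\log d)^{1-o(1)}}$ |
| AUC, $\epsilon=1/d$ | at most $d^{O(\log d)}$ | at least $\exp(d^{\Omega(1)})$ |
| Accuracy, fixed $\epsilon<1/2$ | at most $d^{O(\epsilon^{-3})}$ | at least $d^{(\log d)^{1-o(1)}}$ |
| Accuracy, $\epsilon=1/d$ | at least $\exp(\Omega(d))$ | at least $\exp(\Omega(d))$ |

### 1.2. Related Work

Consistency and regret bounds for AUC were developed by Uematsu and Lee (2011), Gao and Zhou (2012), Agarwal (2014) and Menon and Williamson (2016). Mao et al. (2025) gave bounds for restricted classes, which contain minimizability gaps that need not vanish. Our guarantee compares directly with the best linear AUC.

Kalai et al. (2008) learned halfspaces agnostically by polynomial regression, and related the problem to noisy parity through the correlation of parity with majority. Diakonikolas et al. (2021, 2023) proved nearly matching lower bounds for Gaussian features. Chandrasekaran et al. (2026) extended low-degree learning to graphical models with correlation decay. Logarithmic degree in $1/\epsilon$ also arises in smoothed agnostic learning, where the benchmark is perturbed by noise (Chandrasekaran et al., 2024; Koehler and Wu, 2025; Diakonikolas and Kane, 2026). Our benchmark is unperturbed.

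Daniely (2016) and Tiegel (2023) proved that weak agnostic learning of halfspaces is hard for unrestricted marginals, by turning low-degree polynomials into linear functions of monomials. We use this lifting. Our task is to realize it in an Ising model with no hidden variables, arbitrarily close to the threshold.

The uniqueness threshold is known to govern approximate counting and sampling (Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016), and we follow Sly in storing a bit in the phase of a random graph. Montanari (2015) transferred such hardness to estimation from sufficient statistics. Learning the Ising model itself from samples takes polynomial time at every fixed temperature (Bresler, 2015). We know of no earlier sharp threshold for agnostic ranking or classification.

Several tools are borrowed:

- The duality between moment matching and one-sided approximation is from Bazzi (2009); see also Klivans and Meka (2013).
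- The split of frequencies into low and high variance follows Gopalan et al. (2015) and Haramaty et al. (2018).
- The covariance bound uses Weitz's recursion, as in Chen et al. (2020).
- The count of scales in Section 6.2 is an argument of Goemans (see Radzik, 1992).
- The lower bound on the partition function in Section 6.5 is a loop-series argument (Sudderth et al., 2007), in the rotated form used by Bencs et al. (2023).

### 1.3. Organization

Section 2 fixes notation. Section 3 states the threshold theorem and gives the algorithm. Section 4 gives the lower bounds, and Section 5 compares AUC with accuracy. Section 6 contains the longer proofs, and Section 7 lists open problems.

## 2. Preliminaries

Let $\mathcal X=\{\pm1\}^d$ with $d\ge2$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. Write $\mathcal D_{\mathcal X}$ for its marginal, $\mathcal D_\pm$ for its class-conditional distributions, and $p=\Pr[y=+1]\in(0,1)$. For a score function $f$ and distributions $P,Q$ on $\mathcal X$, put
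$$\mathrm{AUC}(f;P,Q)=\tfrac12+\tfrac12E_{x\sim P,\,x'\sim Q}\,\mathrm{sgn}(f(x)-f(x')),$$
where $\mathrm{sgn}\,0=0$. We write $\mathrm{AUC}(f)=\mathrm{AUC}(f;\mathcal D_+,\mathcal D_-)$, and $\mathrm{OPT}$ for its maximum over linear functions $x\mapsto w\cdot x$. For a set $S$ of indices, $\chi_S$ is the product of the coordinates in $S$.

**Definition 1.** An algorithm *$\epsilon$-optimizes AUC* on a family of distributions if, for every member, it outputs $f$ with $\mathrm{AUC}(f)\ge\mathrm{OPT}-\epsilon$ with probability at least $2/3$.

The output need not be linear, but it must be computable within the running time. The algorithm may sample from $\mathcal D$ and from each class. Simulating the latter from $\mathcal D$ costs a factor $1/\min(p,1-p)$. Throughout, $0<\epsilon<1/2$.

An *Ising model* is a distribution
$$\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
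and its graph consists of the pairs with $J_{ij}\ne0$. Let $\mathcal I(\Delta,\beta)$ be the set of models with maximum degree at most $\Delta$, $|J_{ij}|\le\beta$ and $|h_i|\le1$. Any other constant bound on the fields gives the same results.

**Definition 2.** An Ising model is *$K$-subcritical* if, for every $i$,
$$|h_i|+\sum_j|J_{ij}|\le K\qquad\text{and}\qquad\sum_\omega\prod_{e\in\omega}\tanh|J_e|\le K,$$
where $\omega$ ranges over the self-avoiding walks from $i$, and the empty walk contributes $1$.

Our unconditional lower bounds use the statistical query model of Kearns (1998), extended to pairs.

**Definition 3.** A *query algorithm of complexity $T$* sees $\mathcal D$ only through at most $T$ adaptive queries $q(x,y,x',y')\in[-1,1]$. Each is answered by its expectation under $\mathcal D\times\mathcal D$, with an arbitrary error of at most $1/T$.

This covers methods that use the expected value and gradient of a pairwise surrogate to bounded precision. For unrestricted algorithms we use the following assumption on learning parity with noise.

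**Assumption (LPN).** Fix any $\rho\in(0,1)$, and let $S\subseteq[n]$ be uniformly random. Circuits of size $2^{n^{2/3}}$ have advantage $o(1)$ in distinguishing uniformly random examples from examples $(a,y)$ with $a$ uniform on $\{\pm1\}^n$ and $E[y\mid a]=\rho\chi_S(a)$.

The algorithm of Blum et al. (2003) for this problem takes time $2^{O(n/\log n)}$.

The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $K$ in the upper bounds, and only on $\Delta,\beta$ in the lower bounds.

## 3. The Threshold of AUC Optimization

Our main result is the following.

**Theorem 1.** *Fix $\Delta\ge3$ and $\beta>0$, and consider all distributions with $\mathcal D_{\mathcal X}\in\mathcal I(\Delta,\beta)$.*

1. *If $(\Delta-1)\tanh\beta<1$, then AUC can be $\epsilon$-optimized in time $d^{O(\log(1/\epsilon))}$.*
2. *If $(\Delta-1)\tanh\beta>1$, then $\epsilon$-optimizing AUC has superpolynomial complexity for every fixed $\epsilon<1/2$, and complexity $\exp(d^{\Omega(1)})$ for $\epsilon=1/d$. This holds unconditionally for query algorithms, and under LPN for all algorithms.*

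Part 1 follows from Theorem 2 below, and Part 2 from Theorem 3.

### 3.1. Ranks Have Majorants of Logarithmic Degree

For $\xi\in\mathbb R^d$, write $\hat\mu(\xi)=E_\mu e^{\mathrm i\xi\cdot x}$ and $\lambda(\xi)=\sum_i\sin^2\xi_i$. We need three properties of subcritical models, proved in Section 6.1.

**Lemma 1.** *Let $\mu$ be $K$-subcritical. For all $\xi,w\in\mathbb R^d$ and $t\in\mathbb R$:*

*(a) $\mathrm{Cov}(\mu)\preceq KI$ and $E_\mu\exp(\xi\cdot(x-E_\mu x))\le\exp(K\|\xi\|^2/2)$;*

*(b) $|\hat\mu(\xi)|\le\exp(-e^{-2K}\lambda(\xi)/2)$;*

*(c) $\Pr_\mu[|w\cdot x-t|\le1]\le C\big(\sum_i\min(1,w_i^2)\big)^{-1/2}$.*

We say that $\nu$ *matches $\mu$ to degree $k$* if every polynomial of degree at most $k$ has the same expectation under both.

**Lemma 2.** *Let $\mu$ be $K$-subcritical, and let $\nu$ match $\mu$ to an even degree $k\ge2$. For every $\xi$,*
$$|\hat\nu(\xi)-\hat\mu(\xi)|\le2^{1-k}e^{5K\lambda(\xi)},\tag{1}$$
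$$\big|E_{x\sim\nu,\,x'\sim\mu}\sin(\xi\cdot(x-x'))\big|\le2e^{-ck}.\tag{2}$$

*Proof.* Adding $\pi$ to a coordinate of $\xi$ only changes the sign of $e^{\mathrm i\xi\cdot x}$. So assume $|\xi_i|\le\pi/2$, which gives $\|\xi\|^2\le\pi^2\lambda(\xi)/4$. Put $\Theta=\xi\cdot(x-E_\mu x)$. The Taylor polynomial of $e^{\mathrm i\Theta}$ of degree $k-1$ has error at most $\Theta^k/k!$. By moment matching and Lemma 1(a),
$$|\hat\nu-\hat\mu|\le2E_\mu\Theta^k/k!\le2^{1-k}E_\mu\cosh2\Theta\le2^{1-k}e^{5K\lambda}.$$

The pairwise exponential factorizes as $Ee^{\mathrm i\xi\cdot(x-x')}=\hat\nu\,\overline{\hat\mu}$, and $\hat\mu\,\overline{\hat\mu}$ is real. Hence the left side of (2) is at most $|\hat\nu-\hat\mu|\,|\hat\mu|$. Let $\alpha=e^{-2K}/(10K)\le1$. Since also $|\hat\nu-\hat\mu|\le2$, Lemma 1(b) bounds this product by
$$2\big(2^{-k}e^{5K\lambda}\big)^\alpha e^{-5K\alpha\lambda}=2\cdot2^{-\alpha k}.\qquad\square$$

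Bound (1) is useless at high frequencies, while (2) holds at all of them. This is the advantage of comparing an instance with a random instance instead of a fixed threshold.

Define the rank of $x$ under $w$ by
$$\mathrm{rank}_w(x)=\tfrac12+\tfrac12E_{x'\sim\mu}\,\mathrm{sgn}(w\cdot(x-x')).$$
When $\mathcal D_-=\mu$, the AUC of $w$ equals $E_{\mathcal D_+}\mathrm{rank}_w$. Let $\mathcal U_k$ be the set of multilinear polynomials of degree at most $k$ whose coefficients are at most $(e^{2K}(2d+1))^k$ in absolute value.

**Lemma 3.** *For $0<\delta\le1/2$ there is $k=O(\log(1/\delta))$ with the following property. For every $K$-subcritical $\mu$ and every $w$, some $u\in\mathcal U_k$ satisfies $u\ge\mathrm{rank}_w$ on all of $\mathcal X$ and $E_\mu[u-\mathrm{rank}_w]\le\delta$.*

The proof is in Section 6.2. The inequality holds at every point, so it can be integrated against any positive class.

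### 3.2. A Linear Program Suffices Below the Threshold

Let $\delta=1/\lceil(11/\epsilon)^2\rceil$, and take $k$ from Lemma 3. Write $\hat E_\pm$ for sample averages over the two classes. The algorithm has three steps.

1. Solve the linear program
$$\min_{u\in\mathcal U_k}\hat E_+(1-u)_+\quad\text{s.t.}\quad\hat E_-(u-t)_+\le\tfrac12(1-t)^2+2\delta\ \ \text{for }t=0,\delta,\dots,1.\tag{3}$$
2. Clip the solution to $[0,1]$ and round it down to a multiple of $\delta$. Call the result $v$.
3. On a fresh sample, sort the level sets of $v$ by their empirical likelihood ratio, and output this order.

The constraints say that the negative scores are, approximately, no more spread out upwards than a uniform rank. The next lemma, proved in Section 6.3, shows that little is lost by this relaxation.

**Lemma 4.** *Let $0<\gamma\le1$, and let $v:\mathcal X\to[0,1]$ satisfy $E_{\mathcal D_-}(v-t)_+\le\frac12(1-t)^2+\gamma^2$ for all $t\in[0,1]$. Sorting the level sets of $v$ by likelihood ratio gives AUC at least $E_{\mathcal D_+}v-2\gamma$.*

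**Theorem 2.** *If $\mathcal D_-$ is $K$-subcritical and $\mathcal D_+$ is arbitrary, the algorithm $\epsilon$-optimizes AUC with $d^{O(\log(1/\epsilon))}$ samples and time. The same bound is achievable when $\mathcal D_{\mathcal X}$ is $K$-subcritical and the labels are arbitrary.*

The proof is in Section 6.4. The algorithm needs only $K$, and not the graph or the parameters of the model.

A graph of maximum degree $\Delta$ has at most $\Delta(\Delta-1)^{l-1}$ self-avoiding walks of length $l$ from a vertex. So when $(\Delta-1)\tanh\beta<1$, all models in $\mathcal I(\Delta,\beta)$ are $K$-subcritical for a constant $K$. This proves Part 1 of Theorem 1.

## 4. Lower Bounds

We first show that, beyond the threshold, linear functions of Ising features can simulate polynomials of uniform bits. We then use this to hide a parity in the labels.

### 4.1. Linear Functions Simulate Polynomials Above the Threshold

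For even $L$, let $G$ be a uniformly random simple graph with $L^2$ *inner vertices* of degree $\Delta$ and $L$ *ports* of degree $\Delta-1$. Let $\mu_G$ be the zero-field Ising model with interaction $\beta$ on every edge.

**Lemma 5.** *Suppose $(\Delta-1)\tanh\beta>1$. There are constants $m_1,m_2\in(0,1)$ such that, for all large even $L$ and all $\gamma\in(0,1)$,*
$$E_G\,\mu_G\le CL^2\big(\Pi+e^{-cL^2\gamma^2}\Pi'\big)$$
*pointwise. Here $\Pi'$ is a probability distribution and $\Pi$ is a mixture of product distributions. Each component of $\Pi$ has a sign $s\in\{\pm1\}$ such that its inner means are within $\gamma$ of $sm_1$ and its port means are within $\gamma$ of $sm_2$.*

The proof is in Section 6.5. Such a graph stores one bit, and joining many of them by very weak edges gives the following lemma, proved in Section 6.6.

**Lemma 6.** *Suppose $(\Delta-1)\tanh\beta>1$. Let $n,r$ be positive integers, let $N\ge16n^r$ be a sufficiently large integer, and let $d\ge5N^{25}$. There are a zero-field model $\mu\in\mathcal I(\Delta,\beta)$, a map $\mathrm{dec}:\mathcal X\to\{\pm1\}^n$ and a set $\mathcal A$ with $\mu(\mathcal A)\ge1-e^{-3N}$ such that:*

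*(a) $\mu(\mathrm{dec}(x)=a)=2^{-n}(1+O(N^{-2}))$ for every $a$.*

*(b) Let $P=\sum_IP_I\chi_I$, where $|I|$ is odd and at most $r$, and $\sum_I|P_I|\le N$. Then some $w$ satisfies $|w\cdot x-P(\mathrm{dec}(x))|<1/2$ on $\mathcal A$.*

*(c) There is a $\mathrm{poly}(d)$-time procedure that takes $a$ and auxiliary random data independent of $a$, and either rejects or outputs $x$ with $\mathrm{dec}(x)=a$. For uniform $a$ it accepts with probability at least $1/3$, and the accepted output has law $\mu(\cdot\mid\mathcal A)$.*

The exponentially small error in $\mu(\mathcal A)$ matters. A learner may draw far more than $d$ examples, so an error $d^{-c}$ would not support a reduction.

### 4.2. Lower Bounds for Query Algorithms and General Algorithms

We use the usual Parseval argument, adapted to pairs.

**Lemma 7.** *Let $\mathrm{dec}:\mathcal X\to\{\pm1\}^n$ take each value with $\mu$-probability at most $\sqrt2\cdot2^{-n}$. Let $\zeta:\mathcal X\to[0,1]$, and let $\mathcal S$ be a family of subsets of $[n]$. For $S\in\mathcal S$, let $\mathcal D_S$ have marginal $\mu$ and $E[y\mid x]=\zeta(x)\chi_S(\mathrm{dec}(x))$, and suppose $p\in[1/3,2/3]$. If a query algorithm of complexity $T$ reaches AUC, or accuracy, at least $1/2+2/T$ with probability $2/3$ on every $\mathcal D_S$, then $T^3\ge|\mathcal S|/324$.*

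*Proof.* Let $\mathcal D_0$ have marginal $\mu$ and independent uniform labels. Write a query as $q_0+yq_1+y'q_2+yy'q_3$ with $|q_j(x,x')|\le1$. The difference between its expectations under $\mathcal D_S$ and $\mathcal D_0$ is a sum of three Fourier coefficients, at $(S,\emptyset)$, $(\emptyset,S)$ and $(S,S)$. They belong to functions on $\{\pm1\}^{2n}$ that are bounded by $2$ and do not depend on $S$. By Parseval's identity, the difference exceeds $1/T$ for at most $3\cdot4\cdot(3T)^2=108T^2$ sets $S$.

Answer each query with its value under $\mathcal D_0$ whenever this is allowed. After the algorithm outputs $f$, add the query $\frac12(y-y')\,\mathrm{sgn}(f(x)-f(x'))$. Its mean is $4p(1-p)(\mathrm{AUC}(f)-\frac12)$, which is zero under $\mathcal D_0$. For a classifier, add $yf(x)$ instead. For each random seed, the algorithm therefore succeeds on at most $108T^2(T+1)\le216T^3$ sets. Averaging over the seed gives the claim. $\square$

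**Theorem 3.** *Suppose $(\Delta-1)\tanh\beta>1$, and fix $\rho\in(0,1]$. For all large $d$ there are two families of distributions, each with a common zero-field marginal in $\mathcal I(\Delta,\beta)$ and with $p=\frac12+o(1)$, such that:*

*(a) In the first family, linear functions attain AUC and accuracy at least $\frac{1+\rho}2-o(1)$. Reaching AUC or accuracy $\frac12+\frac1d$ on this family requires query complexity $\exp(c\ln^2d/(\ln\ln d)^3)$. If $\rho<1$ and LPN holds, it requires superpolynomial time.*

*(b) In the second family, $\mathrm{OPT}\ge\frac12+\frac2d$. Reaching AUC $\frac12+\frac1d$ on this family requires query complexity $\exp(d^c)$. If $\rho<1$ and LPN holds, it requires time $\exp(d^c)$.*

The proof is in Section 6.7. Taking $2\epsilon<\rho<1$ gives Part 2 of Theorem 1. We also obtain the threshold for graphs of unbounded degree.

**Corollary 1.** *Consider the Ising models with $\sum_j|J_{ij}|\le\alpha$ and $|h_i|\le1$ for all $i$. The upper bound of Theorem 1 holds if $\alpha<1$, and its lower bounds hold if $\alpha>1$.*

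*Proof.* For $\alpha<1$, the walk sum in Definition 2 is at most $1/(1-\alpha)$. For $\alpha>1$, the class contains $\mathcal I(\Delta,\alpha/\Delta)$, and $(\Delta-1)\tanh(\alpha/\Delta)>1$ for large $\Delta$. $\square$

## 5. Separation Between AUC and Accuracy Optimization

At fixed precision the two criteria become intractable at the same point. The lower bound for accuracy is Theorem 3(a), and the upper bound is the following, proved in Section 6.8.

**Theorem 4.** *If $\mathcal D_{\mathcal X}$ is $K$-subcritical, then a classifier whose accuracy is within $\epsilon$ of the best halfspace can be learned in time $d^{O(\epsilon^{-3})}$.*

Below the threshold, however, their costs are very different. If $E[y\mid x]=\rho g(x)$ and $Eg=0$, then $\mathcal D_\pm$ have densities $1\pm\rho g$ with respect to $\mathcal D_{\mathcal X}$. For independent $x,x'\sim\mathcal D_{\mathcal X}$, antisymmetry gives
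$$\mathrm{AUC}(f)-\tfrac12=\tfrac\rho2E\big[(g(x)-g(x'))\,\mathrm{sgn}(f(x)-f(x'))\big]=\rho E\big[g(x)\,\mathrm{sgn}(f(x)-f(x'))\big].\tag{4}$$

Let $s=|S|$ be odd, let $t_S(a)=\sum_{i\in S}a_i$, and put $\kappa_s=E[\chi_S(a)\,\mathrm{sgn}\,t_S(a)]$. For independent uniform $a,a'$,
$$|\kappa_s|=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1{2\sqrt s},\qquad E\big[\chi_S(a)\,\mathrm{sgn}(t_S(a)-t_S(a'))\big]=2^{-s}\kappa_s.\tag{5}$$
For the first identity, average over one coordinate; the result vanishes unless the others sum to zero. For the second, condition on the set where $a$ and $a'$ differ; the expectation vanishes unless this set contains $S$.

**Corollary 2.** *Let the marginal be uniform, let $\epsilon$ be small and fixed, and let $d$ be large. Query algorithms need complexity $d^{\Omega(\log(1/\epsilon))}$ for AUC and $d^{\Omega(1/\epsilon^2)}$ for accuracy. For accuracy with $\epsilon=1/d$ they need $2^{\Omega(d)}$.*

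*Proof.* Take $y=\chi_S(x)$. By (4) and (5), one of $\pm t_S$ has AUC at least $\frac12+4^{-s}$ and accuracy at least $\frac12+\frac1{4\sqrt s}$. Apply Lemma 7 to all sets of size $s$, where $s$ is the largest odd number for which the relevant advantage is at least $2\epsilon$. For $\epsilon=1/d$, use all sets of odd size. $\square$

The statements on accuracy follow the argument of Kalai et al. (2008). The statement on AUC matches the exponent in Theorem 2. At precision $1/d$, AUC thus takes quasi-polynomial time throughout the uniqueness region, while accuracy has exponential query complexity even for independent features.

## 6. Proofs

### 6.1. Proof of Lemma 1

(a) Fix $J$ and let the fields $h$ be arbitrary. Define $R_v$ by $\tanh R_v=Ex_v$, and let $u_1,\dots,u_l$ be the neighbours of $v$. Then $e^{2(R_v-h_v)}$ is a ratio of two partition functions on the graph with $v$ deleted. The field at $u_j$ is shifted by $+J_{vu_j}$ in the numerator and by $-J_{vu_j}$ in the denominator. Changing these signs one at a time gives
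$$R_v=h_v+\sum_j\mathrm{artanh}\big(\tanh J_{vu_j}\tanh R^{(j)}\big).$$
Here $\tanh R^{(j)}$ is the mean of $x_{u_j}$ in a model on the graph without $v$, whose fields are shifted by constants.

The $j$-th summand is $\tanh|J_{vu_j}|$-Lipschitz in $R^{(j)}$. By induction on the number of vertices, $\sum_u|\partial R_v/\partial h_u|$ is at most the walk sum from $v$, and hence at most $K$.

Since $\mathrm{Cov}(x_v,x_u)=\partial\tanh R_v/\partial h_u$, the covariance matrix has absolute row sums at most $K$, for every choice of fields. It is the Hessian of the log-partition function, so both claims follow.

(b) We use the coupling of Edwards and Sokal (1988). With $p_e=1-e^{-2|J_e|}$ for $e=ij$,
$$e^{J_ex_ix_j}=e^{|J_e|}\big(1-p_e+p_e\mathbf 1[J_ex_ix_j>0]\big).$$
Mark each edge independently with probability $p_e$, independently of $x\sim\mu$. Call an edge open if it is marked and $J_ex_ix_j>0$. Given the set of open edges, the coordinates that touch no open edge are independent of each other and of the rest, with means $\tanh h_i$.

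For such a coordinate, $|Ee^{\mathrm i\xi_ix_i}|^2=1-b_i$ with $b_i=\sin^2\xi_i/\cosh^2h_i$. Every open edge is marked, so
$$|\hat\mu(\xi)|\le E\prod_i\big(1-b_i\mathbf 1[\text{no edge at }i\text{ is marked}]\big)^{1/2}.$$

The inequality of Finner (1992) states that $E\prod_if_i\le\prod_i(Ef_i^2)^{1/2}$ when the $f_i$ are functions of independent variables and each variable enters at most two of them. It gives
$$|\hat\mu(\xi)|\le\prod_i\big(1-b_ie^{-2\sum_j|J_{ij}|}\big)^{1/2}\le\exp(-e^{-2K}\lambda(\xi)/2).$$

(c) Discard the zero entries of $w$, and put $a_i=\min(1,w_i^2)$ and $M=\sum_ia_i$. The concentration inequality of Esseen (1968) bounds the probability by $C\int_{-1}^1|\hat\mu(sw)|\,ds$. By (b) and Jensen's inequality, this is at most
$$C\sum_i\frac{a_i}M\int_{-1}^1\exp\big(-cM\sin^2(sw_i)/a_i\big)\,ds.$$
Each integral is $O(M^{-1/2})$. For $|w_i|\le1$, use $\sin^2(sw_i)\ge s^2w_i^2/2$. For $|w_i|>1$, integrate over the $O(|w_i|)$ periods, each of which contributes $O(M^{-1/2}/|w_i|)$. $\square$

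### 6.2. Proof of Lemma 3

Fix a smooth odd function $\psi$, supported on $1/2\le|v|\le2$ and nonnegative for $v>0$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}v)=\mathrm{sgn}\,v$. Only a few terms of this sum are needed, whatever the sizes of the weights.

**Lemma 8.** *Let $M\ge2$ be an integer, let $\sum_i\min(1,w_i^2)\le M$, and let $t\in\mathbb R$. Put*
$$\Lambda=\Big\{t+\sum_{i:|w_i|>1}c_iw_i:\ c_i\in\{-2,\dots,2\}\Big\}.$$
*There is a set $\mathcal J$ of at most $CM^2$ nonnegative integers such that $g(v)=\sum_{j\in\mathcal J}\psi(2^{-j}v)$ equals $\mathrm{sgn}\,v$ whenever $|v|\ge1$ and $v$ is within distance $M$ of $\Lambda$. Also $|g|\le1$ and $g(0)=0$.*

*Proof.* Suppose $m$ nonzero elements of $\Lambda$ satisfy $|v_{l+1}|>2|v_l|$. Their $2^m$ subset sums are distinct. Each is an integer combination of at most $M+1$ fixed numbers, with coefficients at most $2m$ in absolute value. Hence $2^m\le(4m+1)^{M+1}$, and $m=O(M\log M)$.

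So the absolute values of elements of $\Lambda$ meet $O(M\log M)$ dyadic intervals. A relevant $v$ either satisfies $1\le|v|\le2M$ or is within a factor $2$ of an element of $\Lambda$. Let $\mathcal J$ consist of all $j$ for which $\psi(2^{-j}v)\ne0$ at some such $v$. $\square$

We return to Lemma 3. Let $\eta>0$ be small and $M=\lceil\eta^{-2}\rceil$. Let $\nu$ match $\mu$ to an even degree $k\ge2$, and put $V=w\cdot(x-x')$ for independent $x\sim\nu$ and $x'\sim\mu$.

Positive rescaling of $w$ does not change $\mathrm{rank}_w$. If $w$ has more than $M$ nonzero entries, rescale it so that $\sum_i\min(1,w_i^2)=M$. Otherwise, rescale it so that every nonzero value of $V$ exceeds $1$ in absolute value. In both cases $\sum_i\min(1,w_i^2)\le M$ and
$$\Pr[0<|V|<1]\le C\eta,$$
where the first case uses Lemma 1(c) conditionally on $x$.

The coordinates with $|w_i|\le1$ contribute to $V$ a term of mean zero and variance at most $2KM$. This term exceeds $M$ in absolute value with probability at most $2K/M$. Thus the function $g$ of Lemma 8, with $t=0$, satisfies $g(V)=\mathrm{sgn}\,V$ except with probability $C\eta$.

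Since $\psi$ is smooth, odd and compactly supported, $\psi(v)=\int b(s)\sin(sv)\,ds$ for an integrable function $b$. By (2), $|E\psi(2^{-j}V)|\le Ce^{-ck}$ for every $j$. Therefore
$$|E_\nu\mathrm{rank}_w-\tfrac12|=\tfrac12|E\,\mathrm{sgn}\,V|\le C\eta+C\eta^{-4}e^{-ck}\le\delta$$
for $\eta=c\delta$ and a suitable $k=O(\log(1/\delta))$.

For any function $f$ on $\mathcal X$, linear programming duality gives
$$\max\{E_\nu f:\nu\text{ matches }\mu\text{ to degree }k\}=\min\{E_\mu u:u\ge f,\ \deg u\le k\}.\tag{6}$$
Since $E_\mu\mathrm{rank}_w=1/2$, we obtain the required majorant $u=\sum_Iu_I\chi_I$.

It remains to bound the coefficients. Let $\partial_Iu=\sum_{I'\supseteq I}u_{I'}\chi_{I'\setminus I}$, which is the uniform average of $\chi_Iu$ over the coordinates in $I$. Given the other coordinates, every pattern on $I$ has $\mu$-probability at least $(e^{-2K}/2)^{|I|}$. Since $u\ge0$ and $E_\mu u\le1$, we get $E_\mu|\partial_Iu|\le e^{2Kk}$.

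Thus $B_j=\max_{|I|=j}|u_I|$ satisfies $B_j\le e^{2Kk}+\sum_{l>j}d^{\,l-j}B_l$. Downward induction gives $B_j\le e^{2Kk}(2d+1)^{k-j}$. $\square$

### 6.3. Proof of Lemma 4

Let $\mathrm{ROC}$ be the ROC curve of the likelihood-ratio order, extended by $1$ to the right of $1$. It is concave and nondecreasing, and its integral over $[0,1]$ is the AUC in question.

Put $G(t)=\mathcal D_-(v>t)$. The Neyman–Pearson lemma gives $\mathcal D_+(v>t)\le\mathrm{ROC}(G(t))$. Put $H(t)=1-t+\gamma$, and let $\omega(t)$ be the right derivative of $\mathrm{ROC}$ at $H(t)$. By concavity,
$$E_{\mathcal D_+}v\le\int_0^1\mathrm{ROC}(H(t))\,dt+\int_0^1\omega(t)(G(t)-H(t))\,dt.$$

The first integral is at most $\mathrm{AUC}+\gamma$. The function $\omega$ is nondecreasing with values in $[0,1/\gamma]$, and the hypothesis gives $\int_t^1(G-H)\le\gamma^2$ for every $t$. Writing $\omega$ as an integral of indicators of its upper level sets bounds the second integral by $\gamma$. $\square$

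### 6.4. Proof of Theorem 2

Suppose first that $\mathcal D_-=\mu$. The class $\mathcal U_k$ has $d^{O(k)}$ coefficients, each of size $d^{O(k)}$. The hinge functions in (3) are bounded by $d^{O(k)}$ and are $1$-Lipschitz in the $\ell_1$-norm of the coefficients. By Hoeffding's inequality and a net, $d^{O(k)}\mathrm{poly}(1/\delta)$ samples make all averages in (3) accurate to $\delta$, uniformly over $\mathcal U_k$, with probability $0.9$.

Let $w$ be optimal, and take $u$ from Lemma 3. Breaking ties at random turns $\mathrm{rank}_w$ into a variable that is uniform on $[0,1]$ under $\mu$ and has conditional mean $\mathrm{rank}_w(x)$. By Jensen's inequality,
$$E_\mu(u-t)_+\le E_\mu(\mathrm{rank}_w-t)_++\delta\le\tfrac12(1-t)^2+\delta.$$
So $u$ is feasible. Also $E_{\mathcal D_+}(1-u)_+\le1-\mathrm{OPT}$, because $u\ge\mathrm{rank}_w$ everywhere.

The solution of (3) therefore has true objective value at most $1-\mathrm{OPT}+2\delta$. After clipping and rounding, and after passing from the grid to all $t\in[0,1]$, we have
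$$E_{\mathcal D_+}v\ge\mathrm{OPT}-3\delta,\qquad E_\mu(v-t)_+\le\tfrac12(1-t)^2+4\delta.$$
By Lemma 4, the best order of the levels of $v$ has AUC at least $\mathrm{OPT}-3\delta-4\sqrt\delta$.

A fresh sample of size $\mathrm{poly}(1/\delta)$ estimates both class-conditional laws of $v$ to total variation $\delta$, with probability $0.9$. Then the AUC of every order is estimated to within $2\delta$, and Step 3 loses at most $4\delta$. The total loss is at most $11\sqrt\delta\le\epsilon$.

Now suppose that $\mathcal D_{\mathcal X}=\mu$. We have
$$\mathrm{AUC}(f;\mathcal D_+,\mu)=\tfrac p2+(1-p)\mathrm{AUC}(f),\qquad\mathrm{AUC}(-f;\mathcal D_-,\mu)=\tfrac{1-p}2+p\,\mathrm{AUC}(f).$$
Estimate $p$ and choose an identity in which the coefficient of $\mathrm{AUC}(f)$ is at least $1/3$. Run the algorithm with precision $\epsilon/3$ on the corresponding pair of distributions, and reverse the output in the second case. $\square$

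### 6.5. Proof of Lemma 5

Let $\theta=\tanh\beta$. Then $\mu_G(x)=Z_G^{-1}\prod_{uv\in G}(1+\theta x_ux_v)$. For $\varphi\in[-\pi/2,\pi/2]$ and $s=\pm1$, define
$$A_s=\cos\varphi+s\sqrt\theta\sin\varphi,\qquad B_s=\sin\varphi-s\sqrt\theta\cos\varphi,\qquad F_j(\varphi)=|A_+|^j+|A_-|^j.$$
The functions $F_j$ are even and positive, and
$$1+\theta ss'=A_sA_{s'}+B_sB_{s'}.\tag{7}$$

*Step 1: the maximizers of $F_\Delta$.* Let $\varphi_1=\arctan(1/\sqrt\theta)$. For $0<\varphi<\varphi_1$, define $\tau>0$ by $\tanh\tau=\sqrt\theta\tan\varphi$, so that $A_s$ is proportional to $e^{s\tau}$. The derivative $F_\Delta'=-\Delta\sum_sA_s^{\Delta-1}B_s$ is a positive multiple of
$$\theta\,\frac{\tanh((\Delta-1)\tau)}{\tanh\tau}-1.$$
This expression goes from $(\Delta-1)\theta-1>0$ to $\theta-1<0$. Its derivative is strictly negative, because $\sinh(2(\Delta-1)\tau)>(\Delta-1)\sinh2\tau$. So $F_\Delta$ has a unique maximizer $\varphi_*$ on $[0,\varphi_1]$, which is interior, and $F_\Delta''(\varphi_*)<0$.

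For $\varphi>\varphi_1$, the point $(a,b)=(\cos\varphi,\sqrt\theta\sin\varphi)$ lies on the ellipse $a^2+b^2/\theta=1$ and has $b>a\ge0$. Swapping its coordinates preserves $|a+b|^\Delta+|a-b|^\Delta$ and moves it strictly inside the ellipse. Scaling it back to the ellipse increases the value. Hence $\pm\varphi_*$ are the only global maximizers.

Write $t(\varphi)=\big||\varphi|-\varphi_*\big|$. By compactness, and since $\ln F_{\Delta-1}$ is Lipschitz,
$$F_\Delta(\varphi)\le F_\Delta(\varphi_*)e^{-ct^2},\qquad F_{\Delta-1}(\varphi)\le F_{\Delta-1}(\varphi_*)e^{Ct}.$$
Therefore $Z(\varphi)=F_\Delta(\varphi)^{L^2}F_{\Delta-1}(\varphi)^L$ satisfies
$$Z(\varphi)\le CZ(\varphi_*)e^{-cL^2t(\varphi)^2}.\tag{8}$$

*Step 2: every graph has $Z_G\ge Z(\varphi_*)$.* Apply (7) at $\varphi_*$ to every edge and expand over the sets $H$ of edges:
$$Z_G=\sum_H\prod_v\Big(\sum_sA_s^{\deg v-\deg_Hv}B_s^{\deg_Hv}\Big).$$
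The empty set contributes $Z(\varphi_*)$, so it suffices to show that every factor is nonnegative.

At $\varphi_*$ we have $A_+>A_->0$ and $|B_+|<B_-$, and stationarity gives $A_+^{\Delta-1}|B_+|=A_-^{\Delta-1}B_-$. For $1\le j\le D\le\Delta$,
$$A_+^{D-j}|B_+|^j=A_-^{\Delta-1}B_-\,\frac{|B_+|^{j-1}}{A_+^{\Delta-1-D+j}}\le A_-^{D-j}B_-^j,$$
as required.

*Step 3: averaging over graphs.* Generate a multigraph by a uniformly random perfect matching of the $2m$ half-edges, where $m=O(L^2)$. For bounded degrees it is simple with probability bounded away from zero, and it is uniform conditionally on being simple (Bollobás, 1980).

For independent standard Gaussians $g_1,g_2$, the variables $g_1+s\sqrt\theta g_2$ have covariances $1+\theta ss'$. By Wick's formula, the sum of $\prod_{uv}(1+\theta x_ux_v)$ over all matchings equals $E\prod_v(g_1+x_v\sqrt\theta g_2)^{\deg v}$.

Pass to polar coordinates. The radial moment is $2^mm!$ and the number of matchings is $(2m)!/(2^mm!)$. Their ratio is $4^m/\binom{2m}m\le2m+1$. So, for uniform $\varphi$,
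$$E_G\prod_{uv\in G}(1+\theta x_ux_v)\le CL^2E_\varphi\prod_v|A_{x_v}|^{\deg v}=CL^2E_\varphi\big[Z(\varphi)\Pi_\varphi(x)\big],$$
where $\Pi_\varphi$ is a product distribution. Step 2 and (8) now give
$$E_G\,\mu_G\le CL^2E_\varphi\big[e^{-cL^2t(\varphi)^2}\Pi_\varphi\big].$$

Let $\tau_*$ correspond to $\varphi_*$. At $\pm\varphi_*$, the inner and port means of $\Pi_\varphi$ are $\pm m_1$ and $\pm m_2$, where $m_1=\tanh(\Delta\tau_*)$ and $m_2=\tanh((\Delta-1)\tau_*)$. The means are Lipschitz in $\varphi$. Splitting the average at $t(\varphi)=c\gamma$ proves the lemma. $\square$

### 6.6. Proof of Lemma 6

*Step 1: a logical system.* Introduce a variable $z_I\in\{\pm1\}$ for every $I\subseteq[n]$ of odd size at most $r$. For each $I$ with $|I|\ge3$, pick distinct $i,j\in I$. We wish to enforce $z_Iz_{I\setminus\{i,j\}}z_{\{i\}}z_{\{j\}}=1$.

Call these four variables $z_1,\dots,z_4$. Add four new variables $z_1',\dots,z_4'$ and the term
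$$\sum_{l=1}^4z_l'\,(z_1+z_2+z_3+z_4-2z_l).$$
If $z_1z_2z_3z_4=1$, every bracket is $\pm2$. The term then equals $8$ for exactly one choice of $z'$, and is at most $4$ for the others. If $z_1z_2z_3z_4=-1$, one bracket is $\pm4$ and the rest vanish, so the term is at most $4$.

The sum of these terms has the form $\Gamma(z)=\sum_{e=uv}s_ez_uz_v$ with $s_e=\pm1$. It has at most $N$ variables and $N$ edges. It has exactly one maximizer for each $a\in\{\pm1\}^n$, and there $z_I=\chi_I(a)$. All other assignments have $\Gamma\le\Gamma_{\max}-4$.

*Step 2: the Ising model.* Put $\ell=2N^{11}$, $L=N\ell$ and $\gamma=N^{-4}$. Replace each logical variable by an independent copy of the random graph of Lemma 5, and split its ports into $N$ groups of size $\ell$. Add isolated vertices to reach dimension $d$. Let $Q$ be the product of the models $\mu_G$, with uniform values at the isolated vertices.

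Number the logical edges. For the edge $e=uv$, match the $e$-th group of ports of $u$ with the $e$-th group of $v$, with interaction $s_eN/(m_2^2\ell)$ on each pair. Every port gains at most one edge, so the resulting model $\mu$ belongs to $\mathcal I(\Delta,\beta)$ for large $N$. If $O_e$ is the average of the $\ell$ matched products, then
$$\mu\propto e^WQ,\qquad W=\frac N{m_2^2}\sum_es_eO_e.$$

Let $\bar x_v$ be the average of the inner coordinates of the graph $v$. Let $z_v$ be its sign, with ties decided by the first inner coordinate. By symmetry, the signs $z_v$ are independent and uniform under $Q$. Define $\mathrm{dec}(x)=(z_{\{1\}},\dots,z_{\{n\}})$.

*Step 3: concentration.* Let $\mathcal G$ be the event that
$$|\bar x_v-m_1z_v|\le\gamma\ \text{ for all }v,\qquad|O_e-m_2^2z_uz_v|\le\gamma\ \text{ for all }e=uv.$$
Each condition involves at most two graphs. Apply Lemma 5 with $\gamma/4$ to these graphs, and Hoeffding's inequality to each product component. Note that $|\bar x_v-sm_1|\le\gamma$ forces $z_v=s$. Averaged over the graphs, each condition fails with $Q$-probability at most $CL^4e^{-c\ell\gamma^2}$. Since $\ell\gamma^2=2N^3$, we can fix graphs for which $Q(\mathcal G^c)\le e^{-cN^3}$.

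On $\mathcal G$ we have $W=N\Gamma(z)+O(N^{-2})$, and everywhere $|W|\le CN^2$. Let $\mathcal A$ be the part of $\mathcal G$ on which $z$ maximizes $\Gamma$. The integral of $e^{W-N\Gamma_{\max}}$ with respect to $Q$ is

- at least $2^{-N-1}$ over $\mathcal A$;
- at most $e^{1-4N}$ over $\mathcal G\setminus\mathcal A$;
- at most $e^{CN^2-cN^3}$ over $\mathcal G^c$.

Hence $\mu(\mathcal A)\ge1-e^{-3N}$ for large $N$.

*Step 4: the three properties.* All $2^n$ maximizers have the same $Q$-probability. Given any one of them, $\mathcal G$ fails with probability at most $2^Ne^{-cN^3}$. On $\mathcal A$, the weight $e^{W-N\Gamma_{\max}}$ is $1+O(N^{-2})$. Together with the bound on $\mu(\mathcal A)$, this gives (a).

For (b), take $w\cdot x=\sum_IP_I\bar x_I/m_1$. Its error on $\mathcal A$ is at most $N\gamma/m_1<1/2$.

For (c), the auxiliary data are a sample from $Q$ and a uniform random number. Compute the maximizer $z$ that corresponds to $a$, and negate every graph whose sign disagrees with $z$. By symmetry, this gives a sample from $Q(\cdot\mid z)$. Accept it with probability $\mathbf 1_{\mathcal A}\,e^{W-N\Gamma_{\max}-1}$. For uniform $a$, the acceptance probability is $e^{-1}+o(1)$ and the accepted law is $\mu(\cdot\mid\mathcal A)$. $\square$

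### 6.7. Proof of Theorem 3

We apply Lemma 6 with $n+2$ input bits and $N=16(3n)^r$. The remaining parameters are as follows.

- For (a), let $n=\lfloor c_1\ln^2d/(\ln\ln d)^3\rfloor$, $R=\lceil\sqrt{n\ln n}\rceil$, $r=2R+1$ and $g_S=\chi_S$.
- For (b), let $n=\lfloor d^{1/100}\rfloor$, $r=3$ and $g_S(a)=\chi_S(a)\mathbf 1[a_{n+1}=a_{n+2}]$.

In both cases $5N^{25}\le d$ for large $d$, provided the constant $c_1$ is small.

For $S\subseteq[n]$ of odd size $s$, let $\mathcal D_S$ have marginal $\mu$ and $E[y\mid x]=\rho g_S(\mathrm{dec}(x))$. Reweighting $\mu$ to make $a=\mathrm{dec}(x)$ exactly uniform changes $p$, every AUC and every accuracy by $O(N^{-2})$. So we may use (4) and (5) up to this error.

*The optimum in (a).* Consider
$$P(a)=\pm\prod_{j=-R}^R(t_S(a)-2j).$$
This is an odd polynomial of degree at most $r$, and its coefficients have $\ell_1$-norm at most $(3n)^r$. Its values are nonzero integers, since $t_S$ is odd.

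As $t_S$ runs over the odd integers in $[-2R-1,2R+1]$, both $\mathrm{sgn}\,P$ and $\chi_S$ alternate. With the right choice of sign they agree there, and hence with probability at least $1-2n^{-2}$, by Hoeffding's inequality. The linear function of Lemma 6(b) has the sign of $P$ on $\mathcal A$. Its accuracy is therefore at least $\frac{1+\rho}2-o(1)$, and by (4) so is its AUC.

*The optimum in (b).* Consider
$$P(a)=t_S(a)\,(1+a_{n+1}a_{n+2})/2.$$
This is an odd, integer-valued polynomial of degree $3$, and its value determines $g_S$. On $\mathcal A$, the linear function of Lemma 6(b) thus orders every pair with different values of $g_S$ in the same way as $P$. By (4), only these pairs matter.

We have $g_S(a)=0$ unless $a_{n+1}=a_{n+2}$, in which case $P(a)=t_S(a)$. The other instance has $P(a')=0$ or $P(a')=t_S(a')$, each with probability $1/2$. Hence (5) gives
$$E\big[g_S(a)\,\mathrm{sgn}(P(a)-P(a'))\big]=\tfrac14(1+2^{-s})\kappa_s.$$
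Using $P$ or $-P$, we obtain $\mathrm{OPT}\ge\frac12+\frac\rho{8\sqrt n}-O(N^{-2})\ge\frac12+\frac2d$.

*Query algorithms.* Apply Lemma 7 to the $2^{n-1}$ sets of odd size, with $T=\lfloor2^{n/4}\rfloor$. In both cases $2/T\le1/d$ and $T^3<2^{n-1}/324$ for large $d$. So complexity $T$ is insufficient.

*General algorithms.* Suppose a learner violates the stated time bound. We build a distinguisher for LPN.

Given an example, append two uniform bits. In case (b), replace the label by a uniform one if these bits differ. Then apply Lemma 6(c), and discard the example if the procedure rejects. Rejection does not depend on the label given $a$. So accepted examples have marginal $\mu(\cdot\mid\mathcal A)$. Their labels follow $\mathcal D_S$ if the input is a noisy parity, and are independent and uniform if the input is uniform.

Computing the acceptance probabilities to precision $e^{-N}$, we obtain examples within total variation $O(e^{-N})$ of those with marginal $\mu$. This is negligible over $2^{n^{2/3}}$ examples.

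Run the learner within its time bound. Estimate the AUC, or the accuracy, of its output to within $1/(4d)$ on fresh examples, and accept if the estimate exceeds $\frac12+\frac1{2d}$. For uniform input the true value is $1/2$, so we accept with probability $o(1)$. For a noisy parity, $|S|$ is odd with probability $1/2$, so we accept with probability at least $1/3-o(1)$.

The graphs are hard-wired into the circuit, and all auxiliary randomness can be fixed by averaging. The circuit has size polynomial in $d$ and in the running time of the learner. This is less than $2^{n^{2/3}}$ in case (a), and also in case (b) when $c$ is small. This contradicts LPN. $\square$

### 6.8. Proof of Theorem 4

Suppose every halfspace is within $L_1(\mu)$-distance $\epsilon$ of a polynomial of degree $k$. Then $L_1$ polynomial regression learns halfspaces with excess error $O(\epsilon)$ in time $\mathrm{poly}(d^k/\epsilon)$ (Kalai et al., 2008). By (6), it therefore suffices to prove $E_\nu f-E_\mu f\le C\eta$ for every halfspace $f$ and every $\nu$ that matches $\mu$ to a suitable even degree $k=O(\eta^{-3})$.

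Let $f(x)=1$ if $w\cdot x\ge t_0$, and $f(x)=-1$ otherwise. Put $M=\lceil\eta^{-2}\rceil$. If $w$ has at most $M$ nonzero entries, then $f$ itself has degree at most $k$. Otherwise, rescale $(w,t_0)$ so that $\sum_i\min(1,w_i^2)=M$.

Put $V=w\cdot x-t_0+1$, and take $g$ from Lemma 8 with $t=1-t_0+\sum_{|w_i|\le1}w_iE_\mu x_i$. Under both $\nu$ and $\mu$, Chebyshev's inequality places $V$ within distance $M$ of $\Lambda$, except with probability $K/M$. On that event $f\le g(V)$, with equality unless $|V|<1$. By Lemma 1(c),
$$E_\nu f-E_\mu f\le E_\nu g(V)-E_\mu g(V)+C\eta.$$

Expand each $\psi(2^{-j}V)$ as a Fourier integral in $s$. For $|s|\le\eta^{-1/2}$ and $j\ge0$ we have $\lambda(2^{-j}sw)\le M/\eta$, and we use (1). The remaining frequencies have total weight at most $C\eta^5$, because $\psi$ is smooth. Thus
$$|E_\nu g(V)-E_\mu g(V)|\le CM^2\big(2^{-k}e^{5KM/\eta}+\eta^5\big)\le C\eta$$
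when $k$ is a large enough multiple of $\eta^{-3}$. $\square$

## 7. Conclusion and Open Problems

For Ising features and arbitrary labels, the tree uniqueness threshold separates efficient from intractable AUC optimization. Below it, a linear program of logarithmic degree matches the best linear score function. Above it, no choice of surrogate loss or model helps, unconditionally for query algorithms and under LPN in general. AUC and accuracy share this threshold at fixed precision, but below it AUC is much cheaper to optimize precisely.

Three questions remain open. Our results do not cover the critical point $(\Delta-1)\tanh\beta=1$. Our hard instances use interactions of both signs, and purely ferromagnetic models, which can be sampled at every temperature, may behave differently. Finally, our lower bound at fixed precision is only quasi-polynomial, and the true complexity above the threshold may be larger.
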